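\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\conv}{\operatorname{conv}}

\title{A converse S-Lemma for function spaces with a regular point, with application to switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear space $W$ of continuous functions on a compact space is called $k$-lossless if the strict S-Lemma, with $k$ constraints and constant multipliers, holds for all its members. We study such spaces when they have a regular point. This is a point near which the functions are smooth in $d$ coordinates, at which they take every value and gradient, and which is the only zero, a nondegenerate one, of some nonnegative member.

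First we prove that $\dim W\le (d+k)(d+2)/(2k)$. Without a regular point the dimension can be arbitrarily large.

Next we prove that if equality holds and $d>k$, then $k\in\{1,2,4,8\}$, and near the regular point $W$ consists of the real, complex, quaternionic or octonionic Hermitian forms, up to a positive factor and a substitution. For analytic functions on a connected manifold this description is global.

Finally, on a connected manifold all of whose points are regular, we give a necessary and sufficient condition for losslessness. For $k\ge2$ it is a pointwise condition on Hessians. We apply the results to forms of high degree, to switched systems with a fixed Lyapunov function, and to tight immersions.
\end{abstract}

\section{Introduction and Preliminaries}

\subsection{S-Lemma}

The following result goes back to Dines \cite{Dines} and Yakubovich \cite{Yak}; see the survey \cite{PT}.

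\begin{theorem}[strict S-Lemma]\label{classical}
Let $f,g$ be quadratic forms on $\R^n$. If $f(x)>0$ whenever $x\ne0$ and $g(x)\ge0$, then $f-\xi g$ is positive definite for some $\xi>0$.
\end{theorem}

With two constraints this fails for real forms but holds for complex Hermitian forms \cite{FY}. Feron \cite{Feron} used Theorem \ref{classical} to show that a quadratically stabilizable pair of linear systems has a stable convex combination.

Zhang, Zhang and Sun \cite{ZZS} asked whether these results extend to homogeneous functions of higher degree. They found a criterion for an individual pair $f,g$, in terms of its joint range. Later work includes counterexamples with polynomial multipliers \cite{Jukic}, and positive results for special quadratic systems \cite{SX,HN} and for power means of quadratic forms \cite{Per}.

Theorem \ref{classical} is useful because it holds on a whole linear space, so that nothing has to be checked about the particular pair. We therefore ask the question of \cite{ZZS} for linear spaces. How large can a space of functions be if it obeys the S-Lemma? Which spaces are the largest? How can such a space be recognized?

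\subsection{Model}

Throughout, $M$ is a compact Hausdorff space, $W$ is a linear space of continuous real functions on $M$, and $k\ge1$. Manifolds have no boundary, and smooth means $C^\infty$. We write $Z(\ell)$ for the zero set of a function or tuple $\ell$. The even homogeneous functions of \cite{ZZS}, with any dilation, are covered by restricting them to $M=S^{n-1}/\{\pm1\}=\R P^{n-1}$.

\begin{definition}
$W$ is \emph{$k$-lossless} if, whenever $f,g_1,\dots,g_k\in W$ and $f>0$ on $\{g_1\ge0,\dots,g_k\ge0\}$, there are $\xi_i>0$ with $f-\sum\xi_ig_i>0$ on $M$.
\end{definition}

Positivity on $M$ survives small changes of the coefficients. So an equivalent condition is that, for all $f_0,\dots,f_k\in W$,
\begin{equation}\label{sym}
\max_i f_i>0\text{ on }M\ \Longrightarrow\ \text{some convex combination of the }f_i\text{ is positive on }M.
\end{equation}
This property passes to subspaces of $W$. It also passes to the restriction $W|_{Z(f)}$ for any nonnegative $f\in W$: apply \eqref{sym} to $f_i+Cf$ with $C$ large.

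\begin{definition}
A point $x\in M$ is \emph{regular of dimension $d\ge1$} if it has a neighborhood that is a smooth $d$-manifold on which all members of $W$ are smooth, and
\begin{itemize}
\item[(R1)] the map $f\mapsto(f(x),df(x))$ sends $W$ onto $\R^{1+d}$;
\item[(R2)] some $\rho\in W$ is nonnegative, vanishes only at $x$, and has positive definite Hessian there.
\end{itemize}
\end{definition}

Let $W_x$ be the kernel of the map in (R1). For $f\in W_x$, the \emph{Hessian} $H_xf$ means the quadratic term of the Taylor expansion at $x$. Put $\cH_x=H_x(W_x)$.

If $g\in W$ and $g(x)=1$, then $\rho+\varepsilon g>0$ for small $\varepsilon>0$. After dividing by this function, we may and do assume in the proofs that $1\in W$.

Regular points form an open set. Indeed, for $y$ near $x$, subtract from $\rho$ the member of a fixed complement of $W_x$ that has the same value and differential at $y$. The result $\rho_y$ satisfies (R2) at $y$.

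A regular point exists whenever $M$ is a manifold, $1\in W$, and a finite basis of $W$ embeds $M$ smoothly. In that case almost every $f\in W$ is a Morse function with a single global minimizer, and we take $\rho=f-\min f$.

\subsection{Hermitian Forms and Tight Immersions}

Let $\F$ be one of $\R,\mathbb C,\mathbb H,\mathbb O$, with $s\le2$ if $\F=\mathbb O$. A \emph{Hermitian form} in a vector $u$ is a real linear function $\langle A,uu^*\rangle$ of the matrix $uu^*=(u_i\bar u_j)$. The matrices $ww^*$ with $w\in\R\times\F^s$ and $|w|=1$ form the standard embedding of the projective space $\F P^s$, a compact connected analytic manifold. Every face of its convex hull is a point or has dimension greater than $\dim_\R\F$ \cite{FK}.

We use Hurwitz's theorem: a bilinear map $m:\R^k\times\R^k\to\R^k$ with $|m(a,b)|=|a||b|$ is, up to isometries of the three spaces, the multiplication of one of these algebras.

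The closest earlier results belong to differential geometry. An immersion of a compact connected $d$-manifold in $\R^N$ is \emph{tight} if each Morse height function has exactly $b_i$ critical points of index $i$, where $b_i$ is the $i$th Betti number mod $2$. Suppose that the image lies in no hyperplane. Kuiper \cite{K70} proved that then $N\le d(d+3)/2$. Little and Pohl \cite{LP} proved that for $d\ge2$ equality gives the standard $\R P^d$. Kuiper \cite{K80} also treated highly connected manifolds resembling projective planes, and Niebergall and Thorbergsson \cite{NT} studied extensions of this rigidity to the other projective spaces. In complex algebraic geometry, Zak \cite{Zak} proved a bound of the same numerical form as ours for varieties with secant defect $k$.

Our first two theorems assume no tightness, no global immersion and nothing about the homology of $M$. Several ideas in their proofs come from \cite{K70,LP,K80}: the control of a function by its Hessian at one extreme point, the use of Hurwitz's theorem, and the use of contact sets as projective lines.

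We obtain the following results.
\begin{itemize}
\item A dimension bound for $k$-lossless spaces with a regular point (Theorem \ref{bound}).
\item The classification of the equality case for $d>k$, locally in general and globally in the analytic case (Theorem \ref{rigid}).
\item A necessary and sufficient condition for losslessness when every point is regular (Theorem \ref{criterion}).
\end{itemize}
Sections \ref{s1}--\ref{s3} prove these theorems, Section \ref{s4} applies them, and Section \ref{s5} concludes.

\section{Main Results}

\subsection{The Dimension of a Lossless Space}\label{s1}

\begin{theorem}\label{bound}
If $W$ is $k$-lossless and has a regular point of dimension $d$, then $k\le d$ and
\begin{equation}\label{main}
\dim W\le\frac{(d+k)(d+2)}{2k}.
\end{equation}
\end{theorem}

\begin{remark}
For homogeneous functions of $n$ variables and one constraint, the bound is $n(n+1)/2$, whatever the degree. This is the dimension of the space of quadratic forms.
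\end{remark}

By passing to subspaces, it suffices to treat finite-dimensional $W$. Let $\phi:M\to W^*$ be the evaluation map and $K=\conv\phi(M)$. We regard members of $W$ as affine functions on $K$.

\begin{lemma}\label{slice}
Let $1\in W$. Then $W$ is $k$-lossless if and only if, for every tuple $\ell$ of at most $k$ members of $W$,
\begin{equation}\label{E}
K\cap\{\ell=0\}=\conv\phi(Z(\ell)).
\end{equation}
In particular, $W$ is $k$-lossless if $\phi(M)$ contains every face of $K$ of dimension at most $k$.
\end{lemma}

\begin{proof}
Assume \eqref{sym}, and suppose that $z$ belongs to the left side of \eqref{E} but not to the right. By separation, some $h\in W$ has $h(z)=0$ and $h>0$ on $Z(\ell)$. Put $\ell_0=-\sum_{i\ge1}\ell_i$. Then $\max_{i\ge0}\ell_i$ is nonnegative and vanishes only on $Z(\ell)$. Hence $\max_i(h+C\ell_i)>0$ on $M$ for large $C$. Some convex combination of these functions is positive on $M$, and so at $z$. But all of them vanish at $z$.

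Conversely, assume \eqref{E}, and suppose that no convex combination of $f_0,\dots,f_k$ is positive. The minimax theorem gives $z\in K$ with all $f_i(z)\le0$. Applying \eqref{E} to $\ell_i=f_i-f_i(z)$, $1\le i\le k$, gives $y\in Z(\ell)$ with $f_0(y)\le f_0(z)$. Thus $\max_if_i(y)\le0$.

The last assertion holds because each extreme point of the left side of \eqref{E} lies in a face of $K$ of dimension at most $k$ \cite{Dubins}.
\end{proof}

\begin{lemma}\label{global}
Let $W$ be $k$-lossless, let $x$ be regular, and let $f\in W_x$.
\begin{itemize}
\item[(a)] Let $\ell$ consist of at most $k$ members of $W$ that vanish at $x$ and have independent differentials there. If $f\ge0$ on $Z(\ell)$, then $f\ge0$ on $M$.
\item[(b)] If $H_xf$ is positive definite on a subspace of codimension less than $k$, then $f\ge0$ on $M$.
\item[(c)] We have $k\le d$. If $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $H_xf$ relative to $H_x\rho$, then $\lambda_1=\lambda_k$ and
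\begin{equation}\label{sandwich}
\lambda_1\rho\le f\le\lambda_d\rho\quad\text{on }M.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\theta(a)=\min\{f(z):z\in K,\ \ell(z)=a\}$ is convex on $\ell(K)$, and $\theta(0)\ge0$ by \eqref{E}. Since $\ell$ is a submersion at $x$ and $f\in W_x$, the function $\theta$ is defined near $0$ and satisfies $\theta(a)\le C|a|^2$ there. For any $a\in\ell(K)$ and small $t>0$,
\[
0\le t\theta(a)+\theta(-ta)\le t\theta(a)+Ct^2|a|^2 .
\]
Hence $\theta(a)\ge0$.

(b) By (R1), choose a tuple $\ell$ as in (a), with fewer than $k$ members, such that $\ker d\ell(x)$ is the given subspace. Then $f>0$ on a punctured neighborhood of $x$ in $Z(\ell)$.

Suppose that $f$ is negative somewhere on $Z(\ell)$. Then $-f/\rho$ attains a maximum $t>0$ on $Z(\ell)\setminus\{x\}$, say at $y$. On $Z(\ell)$ the function $g=f+t\rho$ is nonnegative, vanishes at $y$, and has $x$ as an isolated zero. So $\rho\ge\delta>0$ at all its zeros in $Z(\ell)\setminus\{x\}$.

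Take $z$ on the segment $[\phi(x),\phi(y)]$ with $\rho(z)=\delta/2$. By \eqref{E} for the tuple $(\ell,\rho-\delta/2)$, the point $z$ is a convex combination of images of points of $Z(\ell)$ at which $\rho=\delta/2$. Since $g(z)=0$, one of these points is a zero of $g$, a contradiction. So $f\ge0$ on $Z(\ell)$, and (a) applies.

(c) If $k>d$, then (b) with the zero subspace gives $-\rho\ge0$, which is false. For $t<\lambda_k$, part (b) gives $f-t\rho\ge0$. Thus $f\ge\lambda_k\rho$, and taking Hessians gives $\lambda_1=\lambda_k$. The upper bound follows by considering $-f$.
\end{proof}

Call a linear space $\cH$ of quadratic forms on $\R^d$ \emph{$k$-fold} if it contains a positive definite form, and every singular positive semidefinite member, including $0$, has a kernel of dimension at least $k$. Take any positive definite member as the inner product, and identify forms with symmetric operators. The condition then says that the least eigenvalue of every member has multiplicity at least $k$. The same follows for the greatest eigenvalue.

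For a subspace $E$, let $\cH|_E$ be the space of restricted forms. Let $\cH^E=\{B\in\cH:BE=0\}$, regarded as a space of forms on $E^\perp$. Put
\[
\beta(d)=\frac{d(d-k+2)}{2k}.
\]
Then $\beta(k)=1$, $\beta(d+k)=\beta(d)+d+1$, and $\beta$ is strictly increasing for $d\ge k$.

\begin{lemma}\label{matrix}
Let $\cH$ be $k$-fold. In (a) and (b), let $E$ be the kernel of a nonzero singular positive semidefinite $A\in\cH$.
\begin{itemize}
\item[(a)] The spaces $\cH|_E$ and $\cH^E$ are $k$-fold.
\item[(b)] Let $\dim E=k$ and $B\in\cH$. Then $B|_E$ is scalar. If $Bv=0$ for one nonzero $v\in E$, then $BE=0$. Consequently $\dim\cH\le d-k+1+\dim\cH^E$.
\item[(c)] We have $\dim\cH\le\beta(d)$. If equality holds and $d>k$, then kernels $E$ as in (b) exist, and each satisfies $\dim\cH^E=\beta(d-k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $B\in\cH$, and let $\mu$ be the least eigenvalue of $B|_E$. The least eigenvalue of $\varepsilon^{-1}A+B$ is at most $\mu$. Choose a $k$-plane in its eigenspace. Unit vectors $v$ in this plane satisfy $A(v)=O(\varepsilon)$ and $B(v)\le\mu$. As $\varepsilon\to0^+$, a subsequence of these planes converges to a $k$-plane in $E$ whose unit vectors satisfy $B(v)=\mu$. So $\cH|_E$ is $k$-fold.

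The form $A\in\cH^E$ is positive definite on $E^\perp$. Let $B\in\cH^E$ be positive semidefinite with kernel $E'\supsetneq E$. The space $\cH|_{E'}$ is $k$-fold, so its nonzero member $A|_{E'}$ has rank at least $k$. That rank is $\dim E'-\dim E$. So $\cH^E$ is $k$-fold.

(b) The form $B|_E$ is scalar by (a). Suppose $Bv=0$. For small $|t|$, exactly $k$ eigenvalues of $A+tB$ are near $0$. They are the least ones, so they coincide, and one of them is $0$. Hence $A+tB$ is positive semidefinite for both signs of $t$, which forces $BE=0$. Thus the map $B\mapsto Bv$ has kernel $\cH^E$, and its values lie in $\R v\oplus E^\perp$.

(c) Use induction on $d$. Let $k'\ge k$ be the largest integer for which $\cH$ is $k'$-fold. If $k'=d$, then $\dim\cH=1\le\beta(d)$, with equality only when $d=k$. Otherwise apply (b) with $k'$ in place of $k$. By (a), $d'=d-k'\ge k$, and
\[
\dim\cH\le d'+1+\beta(d')=\beta(d'+k)\le\beta(d).
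\]
Equality forces $k'=k$ and $\dim\cH^E=\beta(d-k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
By Lemma \ref{global}(c), $k\le d$, the map $H_x:W_x\to\cH_x$ is an isomorphism, and $\cH_x$ is $k$-fold. Therefore
\[
\dim W=1+d+\dim\cH_x\le1+d+\beta(d)=\beta(d+k).\qedhere
\]
\end{proof}

\begin{example}[equality]\label{herm}
Let $k=\dim_\R\F$, and let $W$ be the space of Hermitian forms in $w=(w_0,\dots,w_s)\in\R\times\F^s$. These are real quadratic forms in $d+1$ variables, where $d=sk$. The point $(1,0,\dots,0)$ is regular, with $\rho=\sum_{j\ge1}|w_j|^2$. After division by $|w|^2$ we have $\phi(M)=\F P^s$, so $W$ is $k$-lossless by Lemma \ref{slice}. Its dimension $s+1+k\binom{s+1}2$ equals the bound \eqref{main}.
\end{example}

\begin{example}[a regular point is needed]
Fix $m\ge3$. For each pair $\{a,b\}\subset\{1,\dots,m\}$ choose a ternary quadratic form $C_{ab}$ whose zero set in $\R P^2$ is an oval, the ovals being disjoint. On $Z(C_{ab})$ choose distinct points $p_{ab},p_{ba}$. Let $q_{ab}$ be a nonnegative quadratic form vanishing only at $p_{ab}$, and put
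\[
f_a=\prod_{b\ne a}q_{ab}\prod_{\{b,c\}\not\ni a}C_{bc}^2 .
\]
These nonnegative forms have the same degree and no common zero in $\R P^2$. The map $(f_1,\dots,f_m)/\sum f_a$ takes values in the standard simplex, and it sends $Z(C_{ab})$ onto the edge $ab$. By Lemma \ref{slice}, the $f_a$ span a $1$-lossless space of dimension $m$. Here $d=2$ and $m$ is arbitrary.
\end{example}

\subsection{The Largest Lossless Spaces}\label{s2}

\begin{theorem}\label{rigid}
Let $W$ be $k$-lossless with a regular point $x$ of dimension $d>k$, and suppose that equality holds in \eqref{main}. Then $k=\dim_\R\F$ for some $\F\in\{\R,\mathbb C,\mathbb H,\mathbb O\}$, and $d=sk$, with $s=2$ if $\F=\mathbb O$. There is a linear isomorphism $A\mapsto f_A$ from the Hermitian matrices of order $s+1$ over $\F$ onto $W$ such that
\begin{equation}\label{normal}
f_A(y)=c(y)\,\langle A,\psi(y)\rangle
\end{equation}
near $x$. Here $c$ is smooth and positive, and $\psi$ is a diffeomorphism onto an open subset of $\F P^s$.

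If $M$ is a connected analytic manifold and the members of $W$ are analytic, then \eqref{normal} holds on all of $M$, with $c>0$ and with $\psi:M\to\F P^s$ analytic and onto.
\end{theorem}

\begin{remark}
The assumption $d>k$ is needed. The span of $t^4$, $t^3y_1,\dots,t^3y_d$ and $\sum y_i^4$ has dimension $d+2$ and a regular point at $(1,\dots,1)$. Its evaluation image is the boundary of a convex body, so it is $d$-lossless. That boundary is not a quadric.
\end{remark}

The proof has three parts. We identify the Hessians at one point, then the zero sets of nonnegative members, and finally we compare two nearby points.

\begin{lemma}\label{jordan}
Let $\cH$ be $k$-fold, with $d>k$ and $\dim\cH=\beta(d)$. Then $k$ and $d=sk$ are as in Theorem \ref{rigid}, and $\cH$ is the space of Hermitian forms under an identification $\R^d=\F^s$. Any positive definite member can be taken as $|u|^2$, and any $k$-dimensional kernel of a positive semidefinite member as the first coordinate axis.
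\end{lemma}

\begin{proof}
Take the given positive definite member as $I$. We first prove by induction on $d\ge k$ that $\cH$ is closed under squaring, and that $I$ is a sum of orthogonal projections of rank $k$ belonging to $\cH$. The case $d=k$ is trivial.

Let $d>k$, and let $A\in\cH$ be positive semidefinite with kernel $E$ of dimension $k$. By Lemma \ref{matrix}, the induction hypothesis applies to $\cH^E$ with the inner product $A$. So $\cH^E$ contains a positive semidefinite form of rank $k$. Its greatest eigenvalue relative to $I$ has multiplicity $k$. It is therefore a multiple of an orthogonal projection $\Pi$, whose range $E'$ lies in $E^\perp$.

The induction hypothesis also applies to $\cH^{E'}$, which contains the identity $I-\Pi$ of $\ker\Pi$. The space $\cH|_{\ker\Pi}$ is $k$-fold and contains $\cH^{E'}$. By Lemma \ref{matrix}(c) the two spaces are equal. Hence
\[
(I-\Pi)A(I-\Pi)\in\cH^{E'}.
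\]
The kernel of this operator in $\ker\Pi$ is $E$. A space that contains the identity and is closed under squaring contains all polynomials in each of its members. So the orthogonal projection $\Pi_E$ onto $E$ lies in $\cH$.

Now $\cH^E$ contains $I-\Pi_E$, and the induction hypothesis applies to it with the original inner product. Thus $A^2\in\cH$, and $I-\Pi_E$ is a sum of projections of rank $k$ in $\cH$. The operators $A+tI$, with $A$ as above, form a nonempty open subset of $\cH$. The condition $B^2\in\cH$ is polynomial in $B$, so it holds for all $B\in\cH$. This completes the induction.

We obtain an orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_s$ with $E_1=E$ and projections $\Pi_i\in\cH$. Since $\cH$ is closed under $(B,B')\mapsto BB'+B'B$, it contains $\Pi_iB\Pi_j+\Pi_jB\Pi_i$ for every $B\in\cH$. The diagonal blocks are scalar. For $i\ne j$, let $\mathcal C_{ij}$ be the space of blocks $E_j\to E_i$. Its nonzero members are injective by Lemma \ref{matrix}(b), so $\dim\mathcal C_{ij}\le k$. As $\beta(d)=s+k\binom s2$, all these dimensions equal $k$. Squaring shows that $C^TC$ is scalar for $C\in\mathcal C_{ij}$.

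If $s=2$, Hurwitz's theorem identifies $E_1$ and $E_2$ with $\F$, and $\mathcal C_{12}$ with the left multiplications.

If $s\ge3$, then $\mathcal C_{ij}\mathcal C_{jl}\subset\mathcal C_{il}$ for distinct $i,j,l$. Identify each $E_j$ with $E_1$ by an isometry in $\mathcal C_{1j}$. All the $\mathcal C_{ij}$ then contain the identity, so they coincide and form an associative division algebra of dimension $k$. By Frobenius's theorem it is $\R$, $\mathbb C$ or $\mathbb H$, acting on itself by left multiplication.

In both cases $\cH$ is spanned by the forms $|u_i|^2$ and $\langle u_i,au_j\rangle=\langle u_i\bar u_j,a\rangle$ with $a\in\F$.
\end{proof}

For the rest of this subsection, assume the hypotheses of Theorem \ref{rigid}. Choose a chart centered at $x$, with values in $\F^s$, in which $\cH_x$ is the space of Hermitian forms. Let $Q$ be the Hermitian matrix function on $M$ whose real components lie in $W_x$ and whose Hessian is $uu^*$. By \eqref{sandwich} we may take $\rho=\operatorname{tr}Q$.

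For $v\ne0$, call $E(v)=\{u:uu^*\in\R\,vv^*\}$ an \emph{$\F$-line}. These are the real $k$-planes of the Hopf fibration, and they depend continuously on $v$. If $v_1=1$, then $E(v)=\{u:u_j=v_ju_1\text{ for all }j\}$. Each Hermitian form is scalar on each $\F$-line. So the kernel of a positive semidefinite one, if nonzero, is a union of $\F$-lines.

For an $\F$-line $E$, let $f_E\in W_x$ have Hessian $\operatorname{dist}(u,E)^2$. It is nonnegative by \eqref{sandwich}. Put $L_E=Z(f_E)$. Suppose that $g\in W_x$ and that $H_xg$ vanishes on $E$. For each $\varepsilon>0$, \eqref{sandwich} gives $|g|\le\varepsilon\rho+C_\varepsilon f_E$, so $g=0$ on $L_E$. It follows that
\begin{equation}\label{rankone}
Q(y)=\rho(y)\,vv^*\qquad(y\in L_E,\ v\in E,\ |v|=1).
\end{equation}

\begin{lemma}\label{zeros}
Let $f\in W_x$ be nonnegative, with $N=\ker H_xf\ne0$. Near $x$, the set $Z(f)$ is a smooth manifold with tangent space $N$, and it is covered by the sets $L_E$ with $E\subset N$. In particular, taking $f=0$, the sets $L_E$ cover a neighborhood of $x$.
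\end{lemma}

\begin{proof}
The family of $\F$-lines is compact. So there is $\delta>0$ such that, on each box
\[
U_E=\{e+\nu:\ e\in E,\ \nu\in E^\perp,\ |e|,|\nu|<\delta\},
\]
all points are regular, the second derivative of $f_E$ is positive definite on $E^\perp$, and the equation $\partial_\nu f_E=0$ defines a smooth graph $\nu=\sigma_E(e)$. By the implicit function theorem, $\sigma_E(e)$ is continuous in $(E,e)$ and $|\sigma_E(e)|\le C|e|^2$. The set $L_E\cap U_E$ lies in this graph.

We claim that it is the whole graph. Otherwise its projection $D$ to $E$ is a nonempty proper relatively closed subset of the open $\delta$-ball. Choose $a\notin D$ close to a relative boundary point of $D$, and let $e'\in D$ be nearest to $a$. Then
\[
2\langle e-e',e'-a\rangle\ge-|e-e'|^2\qquad(e\in D).
\]
Put $y=e'+\sigma_E(e')$. By (R1) at $y$, choose $\ell_1,\dots,\ell_k\in W$ vanishing at $y$, with $\ker d\ell(y)=E^\perp$ and $d\ell_1(y)=\langle\,\cdot\,,e'-a\rangle$. After adding a large multiple of $\rho_y$ to $\ell_1$, the displayed inequality gives $\ell_1>0$ on $L_E\setminus\{y\}$.

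On $Z(\ell)$ the function $f_E$ now vanishes only at $y$, and this zero is nondegenerate. So $f_E\ge\varepsilon\rho_y$ on $Z(\ell)$ for some $\varepsilon>0$. By Lemma \ref{global}(a) at $y$, this inequality holds on $M$. If $y\ne x$, it contradicts $f_E(x)=0$. If $y=x$, it contradicts the singularity of $H_xf_E$. The claim follows.

Define $G(v)=v+\sigma_{E(v)}(v)$ and $G(0)=0$. This map is continuous, $G(v)=v+O(|v|^2)$, and $G(v)\in L_{E(v)}$. By \eqref{rankone}, $G(v)\in Z(f)$ for small $v\in N$.

Near $x$, the set $Z(f)$ lies in the smooth graph over $N$ on which the derivatives of $f$ along $N^\perp$ vanish. The orthogonal projection of $G|_N$ to $N$ is again $v+O(|v|^2)$. By Brouwer's theorem its image contains a neighborhood of $0$ in $N$. So $G|_N$ covers the graph near $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Lemma \ref{jordan} gives the assertions about $k$ and $d$. Let $U$ be an open ball about $x$ that lies in all the boxes $U_E$ and is covered by the sets $L_E$. Fix $p\in U\setminus\{x\}$. The point $p$ is regular, so Lemmas \ref{jordan} and \ref{zeros} apply there too. We first prove \eqref{normal} near $p$.

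\emph{Step 1: coordinates transverse to the sets $L_E$.} Choose the first axis $E_1$ so that $p\in L_{E_1}$. By \eqref{rankone}, near $p$ we have
\begin{equation}\label{Q}
Q=c\,ww^*,\qquad c=Q_{11}>0,\qquad w=(1,w_2,\dots,w_s),
\end{equation}
where the $w_j=Q_{j1}/c$, $j\ge2$, are smooth and vanish at $p$. Each $y$ near $p$ lies in $L_{E(w(y))}$.

We have $f_{E_1}=c\sum_{j\ge2}|w_j|^2$, so the kernel $E'$ of $H_pf_{E_1}$ equals $\ker dw(p)$. Its dimension is at least $k$ by a dimension count, and at most $k$ because $p\in U_{E_1}$. Hence $E'$ is an $\F$-line at $p$.

The diagonal entries of the analogue of $Q$ at $p$ have a sum that is positive at $x$. Let $h$ be one of them with $h(x)>0$. Then $h\in W_p$ is nonnegative and $H_ph$ has rank $k$. By Lemma \ref{zeros}, $Y=Z(h)$ is a manifold of dimension $d-k$ near $p$, tangent to $\ker H_ph$.

If $\ker H_ph$ contained a nonzero vector of $E'$, it would contain $E'$. Then \eqref{sandwich} at $p$ would give $h\le Cf_{E_1}$, contrary to $h(x)>0$. Therefore $(w_2,\dots,w_s)$ are local coordinates on $Y$ at $p$. In particular, $Y$ meets $L_E$ for every $E$ near $E_1$.

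\emph{Step 2: a basis of $W$.} A Hermitian form that vanishes at $(1,w_2,\dots,w_s)$ for an open set of values is zero. So the restriction map $W_x\to W|_Y$ is injective. The space $W|_Y$ is $k$-lossless, and $p$ is a regular point for it of dimension $d-k$. Theorem \ref{bound} gives $\dim W|_Y\le\beta(d)=\dim W_x$. Thus the restriction map is bijective, and the members of $W$ that vanish on $Y$ form a complement of $W_x$.

By (R1), there is consequently a map $u:M\to\F^s$ with real components in $W$ such that
\[
u|_Y=0,\qquad u(x)=0,\qquad du(x)=\mathrm{id}.
\]
The function $h$, the components of $u$, and the components of the $Q_{ij}$ with $i\le j$ form a basis of $W$.

\emph{Step 3: the form of $u$.} Let $E$ be near $E_1$. By Lemma \ref{zeros}, $x$ is a regular point of dimension $k$ for $W|_{L_E}$. So $\dim W|_{L_E}\le k+2$ by Theorem \ref{bound}. Hence a member of $W|_{L_E}$ whose value and differential vanish at $x$ is a multiple of $\rho$.

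This applies to the components of $u$ orthogonal to $E$. They also vanish at a point of $L_E\cap Y$, where $\rho>0$. So they vanish on $L_E$, that is, $u(L_E)\subset E$. Near $p$ this says $u_j=w_ju_1$. With $z=\bar u_1/c$ we obtain
\begin{equation}\label{u}
u_j=c\,w_j\bar z\qquad(1\le j\le s).
\end{equation}
By \eqref{Q} and \eqref{u}, the differentials at $p$ of the members of $W/c$ are spanned by those of $w_2,\dots,w_s,z$. By (R1), these functions are local coordinates centered at $p$.

\emph{Step 4: the form of $h$.} Since $z$ vanishes on $Y$, we have $T_pY=\{z=0\}$. So the Hessian of $h/c$ is a positive definite form $\eta(z)$ in $z$ alone. For every real $t$, the space $\cH_p$ contains
\[
\eta(z)-2t\operatorname{Re}(w_2\bar z)+\sum_{j\ge2}|w_j|^2
=\bigl(\eta(z)-t^2|z|^2\bigr)+|w_2-tz|^2+\sum_{j\ge3}|w_j|^2 .
\]
Take $t^2$ to be the least eigenvalue of $\eta$. As $\cH_p$ is $k$-fold, this eigenvalue has multiplicity $k$. After rescaling $h$, we have $\eta(z)=|z|^2$.

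Thus $\cH_p$ is the space of Hermitian forms in $(w_2,\dots,w_s,z)$. Apply \eqref{rankone} and Lemma \ref{zeros} at $p$ in these coordinates. The $2\times2$ minor belonging to $w_2$ and $z$ gives
\[
(h/c)\,|w_2|^2=|w_2\bar z|^2
\]
near $p$. By continuity $h=c|z|^2$. Together with \eqref{Q} and \eqref{u}, this shows that near $p$ the space $W/c$ is the space of Hermitian forms in $(1,w_2,\dots,w_s,z)$.

\emph{Step 5: continuation.} Call a projective linear copy of $\F P^s$ in the projective space of $W^*$ a \emph{standard variety}. Two standard varieties that share a nonempty open subset coincide, since they are compact connected analytic submanifolds.

We have shown that the projectivized map $[\phi]$ sends a neighborhood of each $p\in U\setminus\{x\}$ onto an open subset of a standard variety. Since $d\ge2$, the set $U\setminus\{x\}$ is connected, so this variety $\mathcal V$ does not depend on $p$. By continuity $[\phi](U)\subset\mathcal V$, and by (R1) the map is a local diffeomorphism at $x$. Identify $W^*$ with the Hermitian matrices so that $\mathcal V$ becomes $\F P^s$, choosing the sign so that $\operatorname{tr}\phi(x)>0$. Then \eqref{normal} holds near $x$, now with $c=\operatorname{tr}\phi$ and $\psi=\phi/c$.

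In the analytic case, the identity theorem gives $[\phi](M)\subset\mathcal V$. The function $c$ has no zero, so it is positive. By (R2), the only preimage of $\psi(x)$ is $x$, where $\psi$ is a local diffeomorphism. Hence $\psi$ has degree $1$ mod $2$ and is onto.
\end{proof}

\subsection{A Necessary and Sufficient Condition}\label{s3}

\begin{theorem}\label{criterion}
Let $M$ be a compact connected smooth manifold. Let $W$ be a finite-dimensional space of smooth functions, containing $1$, for which every point is regular. The following are equivalent:
\begin{itemize}
\item[(i)] $W$ is $k$-lossless;
\item[(ii)] every Morse function in $W$ has exactly one critical point of index less than $k$.
\end{itemize}
If $k\ge2$, they are also equivalent to
\begin{itemize}
\item[(iii)] $\cH_x$ is $k$-fold for every $x\in M$.
\end{itemize}
\end{theorem}

\begin{remark}
For $k=1$, the theorem and \eqref{sandwich} say that such a space obeys the S-Lemma exactly when every local minimum of every member is global.
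\end{remark}

Sufficiency is a topological minimax argument. A related use of continuous selections of minimizers appears in \cite{CDRS}.

\begin{lemma}\label{morse}
Let $M$ be a compact smooth manifold, and let $W\ni1$ be a finite-dimensional space of smooth functions satisfying (R1) everywhere. If (ii) holds, then $W$ is $k$-lossless, and a nondegenerate local minimizer of any $f\in W$ is its only global minimizer.
\end{lemma}

\begin{proof}
By (R1) and Sard's theorem, Morse functions are dense in $W$. Suppose that $x$ is a nondegenerate local minimizer of $f$ and that $f(y)\le f(x)$ for some $y\ne x$. A nearby Morse function then has one local minimum inside a small ball about $x$ and another outside it. This contradicts (ii).

A nonempty regular sublevel set of a Morse function in $W$ has the homotopy type of a complex with one $0$-cell and no other cells of dimension less than $k$ \cite{Milnor}. It is therefore $(k-1)$-connected. For any $f\in W$, each compact subset of $\{f<a\}$ lies in such a set contained in $\{f<a\}$. So every nonempty set $\{f<a\}$ is $(k-1)$-connected.

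Let $f_0,\dots,f_k\in W$. For $\lambda$ in the standard $k$-simplex $\Delta$, put $F_\lambda=\sum\lambda_if_i$, and suppose that $\min F_\lambda\le0$ for all $\lambda$. Fix $\varepsilon>0$. Triangulate $\Delta$ so that $|F_\lambda-F_\mu|<\varepsilon$ whenever $\lambda,\mu$ lie in one simplex.

We construct a continuous map $\gamma:\Delta\to M$ with $F_\lambda(\gamma(\lambda))<(2j+1)\varepsilon$ on the $j$-skeleton. At the vertices choose minimizers. If $\mu$ is a vertex of a $j$-simplex, $j\ge1$, then $\gamma$ maps the boundary of that simplex into $\{F_\mu<2j\varepsilon\}$. Since $j\le k$, it extends over the simplex within this set, and the required inequality follows.

Let $D_i=\{\lambda:f_i(\gamma(\lambda))\le(2k+1)\varepsilon\}$. These sets are closed, and each $\lambda$ lies in some $D_i$ with $\lambda_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma they have a common point. Letting $\varepsilon\to0$ gives $\min_M\max_if_i\le0$, which proves \eqref{sym}.
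\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Assume (i). Lemma \ref{global}(c) gives (iii). At a nondegenerate critical point $x$ of index less than $k$, it also gives $f-f(x)\ge\lambda_k\rho$ with $\lambda_k>0$. So $x$ is the only global minimizer, and (ii) holds. Lemma \ref{morse} shows that (ii) implies (i).

Assume (iii) with $k\ge2$. A Hessian with one negative eigenvalue has at least $k$ of them. So a Morse function in $W$ has no critical points of index $1,\dots,k-1$. On a connected manifold, the absence of index $1$ forces a single critical point of index $0$. This gives (ii).
\end{proof}

\begin{example}
Let $M$ be a compact connected submanifold of a unit sphere, of positive dimension and codimension, and let $W$ consist of the affine functions. Every point $x$ is regular, with $\rho=1-\langle x,\cdot\rangle$. The space $\cH_x$ is spanned by the identity and the shape operators. So for $k\ge2$, the S-Lemma with $k$ affine constraints holds on $M$ exactly when the largest principal curvature in every normal direction has multiplicity at least $k$. For an orbit of a compact connected group of isometries, it suffices to check one point.
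\end{example}

\subsection{Applications}\label{s4}

We begin with forms of high degree.

\begin{corollary}\label{forms}
Let $W$ be a linear space of forms of one even degree in $n\ge3$ variables, with a regular point in $\R P^{n-1}$. Suppose that the strict S-Lemma holds for every pair in $W$. Then $\dim W\le n(n+1)/2$. If equality holds, then
\[
W=\{c\cdot(q\circ\Psi):\ q\text{ is a quadratic form on }\R^n\},
\]
where $c$ is a form positive away from $0$, and $\Psi:\R^n\to\R^n$ is a homogeneous polynomial map vanishing only at $0$.
\end{corollary}

\begin{proof}
Use Theorems \ref{bound} and \ref{rigid} with $k=1$ and $d=n-1$. In the equality case, $W$ is spanned by the entries of a symmetric $n\times n$ matrix $\Phi$ of forms that is positive semidefinite of rank one at every $x\ne0$. Divide a nonzero column by the greatest common divisor of its entries to obtain $\Psi$. Symmetry and rank one give $\Phi=c\Psi\Psi^T$ for a homogeneous rational function $c$. The products $\Psi_i\Psi_j$ have no common factor, so $c$ is a polynomial. Finally, $c|\Psi|^2=\operatorname{tr}\Phi>0$ away from $0$.
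\end{proof}

Next consider $\dot x=F_{\sigma(t)}(x)$ on $\R^n$, $n\ge2$, with $N\ge2$ subsystems. As in \cite{ZZS}, a positive definite $C^1$ function $V$ is a Lyapunov function with homogeneous derivative (LFHD) if two conditions hold. The derivatives $\nabla V\cdot F_i$ are continuous, even and homogeneous, with a common degree and dilation. At each $x\ne0$, at least one of them is negative.

\begin{corollary}\label{switch}
Fix a positive definite $C^1$ function $V$. Let $\mathcal F$ be a linear space of vector fields whose derivatives $\nabla V\cdot F$ are continuous, even and homogeneous, with a common degree and dilation. Suppose that the space $W$ of these derivatives has a regular point in $\R P^{n-1}$ and that
\[
\dim W>\frac{(n+N-2)(n+1)}{2(N-1)}.
\]
Then there are $F_1,\dots,F_N\in\mathcal F$ such that $V$ is an LFHD of the switched system, but not of any convex combination of its subsystems.
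\end{corollary}

\begin{proof}
By Theorem \ref{bound} with $d=n-1$ and $k=N-1$, property \eqref{sym} fails for some functions $-\nabla V\cdot F_i$.
\end{proof}

For $N=2$, linear fields and a quadratic $V$ attain the threshold $n(n+1)/2$. The corollary concerns the given $V$. It does not exclude a different Lyapunov function for a convex combination.

The last application returns to tight immersions. Its case $k=1$ is the theorem of Kuiper, Little and Pohl, and other special cases overlap with \cite{K80,NT}.

\begin{corollary}\label{tight}
Let $M$ be a compact connected $d$-manifold, $d\ge k$, with $H_i(M;\mathbb Z_2)=0$ for $0<i<k$. Suppose that $M$ has a smooth tight immersion in $\R^N$ whose image lies in no hyperplane. Then $N+1\le(d+k)(d+2)/(2k)$. If equality holds and $d>k$, the immersion is an embedding, and its image is projectively equivalent to the standard $\F P^{d/k}$ with $\dim_\R\F=k$.
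\end{corollary}

\begin{proof}
Let $W$ consist of the affine functions, so that $\dim W=N+1$. Tightness gives condition (ii). By Lemma \ref{morse}, $W$ is $k$-lossless, and $x$ is regular whenever $\cH_x$ contains a positive definite form. The minimizer of a Morse function is such a point, so Theorem \ref{bound} gives the inequality.

In the equality case, $[\phi]$ maps a neighborhood of that point into a standard variety $\mathcal V$. Let $M_1$ be the interior of $[\phi]^{-1}(\mathcal V)$, and let $x_j\in M_1$ converge to $x$. Identify $\mathcal V$ with $\F P^s$, and let $P_j,P$ be the matrices corresponding to $x_j,x$. The function $f_{I-P_j}$ lies in $W_{x_j}$. Since $[\phi]$ is an immersion, its Hessian at $x_j$ is definite, uniformly in $j$. In the limit, $f_{I-P}$ lies in $W_x$ and has a definite Hessian. So $x$ is regular.

By Theorem \ref{rigid}, a neighborhood of $x$ maps into a standard variety. That variety shares an open set with $\mathcal V$, and so equals $\mathcal V$. Hence $M_1$ is closed and $M_1=M$. Every point is regular, so $[\phi]$ is injective. It is therefore a diffeomorphism onto $\mathcal V$.
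\end{proof}

\section{Conclusions}\label{s5}

Among linear spaces with a regular point, raising the degree gives no larger class obeying the S-Lemma than the quadratic forms. With $k$ constraints and $d>k$, only the Hermitian forms over the four normed division algebras attain the bound \eqref{main}, in the local and global senses of Theorem \ref{rigid}. On a connected manifold with every point regular, losslessness is decided by Morse indices, and for $k\ge2$ by Hessians alone.

Two questions remain open here. We have not found the largest dimension for the pairs $(d,k)$ at which \eqref{main} is not attained, and we have not listed the lossless spaces of smaller dimension.

\end{document}
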